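\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{remark}[thrm]{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Optimal Rates of Convergence to Positive Tempered Stable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sums of $n$ independent copies of a positive random variable, whose regularly varying tail of index $\alpha\in(0,1)$ has been reweighted at the scale of the sum by a tempering function $q$, converge to a positive tempered stable distribution. For every almost everywhere continuous $q$ we find the best rate in Kolmogorov distance at which this limit theorem can hold, when the distribution to be tempered is chosen freely and the shift and intensity of the limit are fitted. For exponential $q$ the error can be zero. For other $q$ the best rate is $1/n$, with one exception. When $\alpha>1/2$ there are, up to scaling and exponential tilting, exactly two functions for which it is $n^{-1-\gamma/\alpha}$, where $\gamma$ solves an explicit equation in gamma functions. Outside of the exponential and exceptional cases, the lower bound $1/n$ also holds for convergence to discrete tempered stable distributions.
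\end{abstract}

\section{Introduction}

Tempered stable distributions arise when the L\'evy measure of a stable distribution is multiplied by a tempering function $q$. The exponential case goes back to Tweedie (1984) \cite{Tweedie}, and a general theory to Rosi\'nski (2007) \cite{Rosinski}. Their use as models is supported by limit theorems for triangular arrays, see \cite{CM}, \cite{CS}, and \cite{GM}. In the scheme of Grabchak (2018) \cite{G}, a heavy tailed distribution $\mu$ on the half-line is reweighted by $q(x/\ell)$. When the level $\ell$ grows at the scale of a sum of $n$ terms, the normalized sum converges to the positive tempered stable (PTS) distribution with the same $q$. For integer valued terms, normalized by thinning, the limit is discrete tempered stable (DTS). No rates are given in \cite{G}, and we ask how fast the convergence can be.

Without tempering, rates have been studied at length. Two-sided bounds for a given $\mu$ are due to Hall (1981) \cite{Hall}, the rate $1/n$ for Pareto type terms appears in \cite{KK}, and \cite{BG} shows that slowly varying factors can make the convergence very slow. In that setting no lower bound can hold for all $\mu$, since the error vanishes when $\mu$ is stable. The same is true under exponential tempering, which commutes with convolution; see \cite{ST} for a characterization of tilting by this property. For exponentially tempered stable distributions, error bounds for normal, stable, and compound Poisson approximations can be found in \cite{KT} and \cite{BUV}. We know of no earlier lower bound for the scheme of \cite{G}.

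We show that every non-exponential tempering function causes an error that no choice of $\mu$ can remove, and we find its exact order. The order is $1/n$ unless $q$ solves a quadratic integral equation. For $\alpha\le1/2$ the only tempering functions that solve it are exponential. For $\alpha>1/2$ two new solutions appear, and for these the order is $n^{-1-\gamma/\alpha}$, where $\gamma$ is the root in $(0,2\alpha-1)$ of
\begin{equation}\label{eq: gamma}
\frac{\Gamma(\gamma-\alpha)}{\Gamma(\gamma-2\alpha)}=\frac{\Gamma(1-\alpha)}{\Gamma(1-2\alpha)}.
\end{equation}
In every case the best order is attained when $\mu$ is stable. Errors are measured after fitting the shift and intensity of the limit, and the lower bounds hold for infinitely many $n$ along a suitable sequence of levels allowed by the limit theorem. In the DTS case we prove the lower bound $1/n$ for those $q$ that do not solve the equation, but no upper bound.

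We will use the following notation. The Kolmogorov distance between the distributions of $X$ and $Y$ is $d(X,Y)=\sup_x|P(X\le x)-P(Y\le x)|$. The class of functions that are regularly varying at infinity with index $\beta$ is $RV_\beta$, and $\mathbb Z_+=\{0,1,2,\dots\}$. The letter $C$ stands for positive constants that may change from line to line. Throughout, $\alpha\in(0,1)$ is fixed and, for $x>0$,
$$
m_1(x)=\frac{\alpha\, x^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad m_2(x)=\frac{x^{-1-2\alpha}}{2\Gamma(-2\alpha)},
$$
where $m_2=0$ if $\alpha=1/2$.

\section{Tempered Sums and Their Limits}

By a tempering function we mean a bounded Borel function $q:[0,\infty)\to[0,\infty)$ that is continuous Lebesgue almost everywhere (a.e.) and satisfies $q(0)=\lim_{x\downarrow0}q(x)=1$. We put
$$
\nu(\rd x)=q(x)m_1(x)\rd x,\qquad \psi(z)=\int_0^\infty(1-e^{-zx})\nu(\rd x),\quad \re z\ge0,
$$
and note that $|\psi(z)|\le C|z|^\alpha$. For $\eta\ge0$, let $T_\eta$ have Laplace transform $e^{-\eta\psi(z)}$. The distributions of the $T_\eta$ are the driftless PTS distributions with index $\alpha$ and tempering function $q$, and we call $\eta$ the intensity. If $\{N_t\}$ is an independent Poisson process with rate $1$ and $r>0$, then $N_{rT_\eta}$ has a DTS distribution with tempering function $q(\cdot/r)$.

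Let $\mu$ be a probability measure on $[0,\infty)$ with
\begin{equation}\label{eq: mu}
V(t):=1/\mu((t,\infty))\in RV_\alpha,
\end{equation}
and let $a_n=1/\inf\{t:V(t)>n\}$. This sequence is nonincreasing and regularly varying with index $-1/\alpha$. The tempered version of $\mu$ at level $\ell$ is the probability measure
$$
\mu_\ell(\rd x)=c_\ell\, q(x/\ell)\mu(\rd x),
$$
whose normalizing constant satisfies $c_\ell\to1$ as $\ell\to\infty$. Let $S_{n,\ell}$ be the sum of $n$ independent random variables with distribution $\mu_\ell$. We write $a\circ X$ for the thinning of \cite{SvH}, which, given $X$, is binomial with parameters $X$ and $a$. The following is contained in the main results of \cite{G}.

\begin{thrm}[Grabchak]\label{thrm: G}
Assume that $a_n\ell_n\to c\in(0,\infty)$ and let $\eta_c=\Gamma(1-\alpha)c^{-\alpha}$. Then $S_{n,\ell_n}/\ell_n$ converges in distribution to $T_{\eta_c}$. If $\mu$ is supported on $\mathbb Z_+$, then $a_n\circ S_{n,\ell_n}$ converges in distribution to $N_{cT_{\eta_c}}$.
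\end{thrm}

Since $a_n\ell_n$ may approach $c$ arbitrarily slowly, a statement about rates must let the parameters of the limit depend on $n$. We therefore define
\begin{align*}
\Delta(n,\ell)&=\inf_{\eta\ge0,\ b\in\mathbb R}d\left(S_{n,\ell}/\ell,\ b+T_\eta\right),\\
\Delta^\circ(n,\ell)&=\inf_{\eta\ge0}d\left(a_n\circ S_{n,\ell},\ N_{a_n\ell T_\eta}\right).
\end{align*}

\section{Exceptional Tempering Functions}

The best rate is governed by the equations
\begin{equation}\label{eq: E}
\begin{split}
\Phi'(z)&=\int_0^\infty xe^{-zx}q(x)m_1(x)\rd x,\\
(\Phi^2)''(z)&=2\int_0^\infty x^2e^{-zx}q(x)m_2(x)\rd x.
\end{split}
\end{equation}
Informally, they say that multiplication by $q$ commutes with taking the regularized convolution square of the stable L\'evy density.

\begin{defn}
A real Borel function $q$ on $(0,\infty)$ with $q(0+)=1$ and $|q(x)|\le Ce^{Cx}$ is called a solution if there is a real function $\Phi$ such that \eqref{eq: E} holds for all large $z$. A tempering function is called exponential if it equals $e^{-ax}$ a.e.\ for some $a\ge0$, exceptional if it is a solution but is not exponential, and generic if it is not a solution.
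\end{defn}

The function $q\equiv1$ is a solution, with $\Phi(z)=z^\alpha$. If $q$ is a solution, then so are $e^{-ax}q(x)$ for $a\in\mathbb R$ and $q(\lambda x)$ for $\lambda>0$. The corresponding functions are $\Phi(z+a)$ and $\lambda^\alpha\Phi(z/\lambda)$.

\begin{lemma}\label{lemma: roots}
Let $R(s)=\Gamma(s-\alpha)/\Gamma(s-2\alpha)$. If $\alpha<1/2$, the only root of $R(s)=R(1)$ in $\re s\ge0$ is $s=1$. If $\alpha>1/2$, there is exactly one more root, $\gamma$, and $\gamma\in(0,2\alpha-1)$. These roots are simple.
\end{lemma}

\begin{proof}
By Gauss's product formula,
$$
R(s)=\lim_{k\to\infty}k^\alpha\prod_{j=0}^k\frac{s-2\alpha+j}{s-\alpha+j}.
$$
For $\im s>0$, the argument of $R(s)$ is thus the sum of the angles subtended at $s$ by the disjoint intervals $[\alpha-j,2\alpha-j]$, and it lies in $(0,\pi)$. Hence all roots are real, and $R'>0$ on $[0,\alpha)$ and on $(\alpha,\infty)$. Now note that $R(0)=2R(1)$. If $\alpha<1/2$, then $R(1)>0$ and there is no root in $[0,\alpha)$. If $\alpha>1/2$, then $R(0)<R(1)<0=R(2\alpha-1)$.
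\end{proof}

\begin{thrm}\label{thrm: class}
If $\alpha\le1/2$, there are no exceptional tempering functions. If $\alpha>1/2$, there are strictly positive, real analytic solutions $Q_+$ and $Q_-$ such that, as $x\downarrow0$,
$$
Q_\pm(x)=1\pm x^\gamma+o(x^\gamma)\quad\mbox{and}\quad xQ_\pm'(x)\to0,
$$
and a tempering function is exceptional if and only if it is a.e.\ equal to $e^{-ax}Q_+(\lambda x)$ or to $e^{-ax}Q_-(\lambda x)$ for some $a\in\mathbb R$ and $\lambda>0$.
\end{thrm}

This is proved in Section \ref{sec: proofs}. Since solutions grow at most exponentially, $e^{-ax}Q_\pm(\lambda x)$ is an exponentially decaying tempering function for all large $a$. The next fact is needed both for the examples and for one of the lower bounds.

\begin{lemma}\label{lemma: stretched}
If $\theta\ne0$ and $p\in(0,1)$, then $q(x)=\exp(\theta x^p)$ is not a solution.
\end{lemma}

\begin{proof}
Let $M_k=\int_0^\infty x^ke^{-zx}qm_1\rd x$ and $H=\int_0^\infty x^2e^{-zx}qm_2\rd x$. Then \eqref{eq: E} says that $\Phi=(M_1^2-H)/M_2$ satisfies $\Phi'=M_1$. Both sides of this last identity are real analytic in $(z,\theta)\in(0,\infty)\times\mathbb R$. If it holds for one $\theta\neq0$, then by scaling it holds on a half-line of values of $\theta$, and hence for $\theta=1$ and all $z>0$. For $\theta=1$, monotone convergence gives $\Phi(z)=\Phi(1)-\int_z^1M_1\to-\infty$ as $z\downarrow0$. On the other hand, $\Phi\ge-|H|/M_2$, which is bounded for $z\le1$.
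\end{proof}

\noindent\textbf{Examples.} \textbf{1.} Truncation, $q(x)=1_{[0\le x<a]}$, is generic, as is every tempering function that vanishes on a set of positive measure.
\textbf{2.} Every non-exponential tempering function with $q(x)=1+O(x)$ as $x\downarrow0$ is generic, because $\gamma<1$. This includes $q(x)=(1+x)^{-p}$ with $p>0$.
\textbf{3.} For $a,p>0$, the function $q(x)=e^{-ax^p}$ is generic unless $p=1$.

\section{Main Results}

Define
$$
r_n=\begin{cases}
0&\mbox{if $q$ is exponential},\\
n^{-1-\gamma/\alpha}&\mbox{if $q$ is exceptional},\\
n^{-1}&\mbox{if $q$ is generic}.
\end{cases}
$$
Our main result says that $r_n$ is the best rate at which the first part of Theorem \ref{thrm: G} can hold.

\begin{thrm}\label{thrm: main}
Let $q$ be a tempering function and let $c\in(0,\infty)$.
\begin{enumerate}
\item If $q$ is not exponential, then for every $\mu$ satisfying \eqref{eq: mu} there is a sequence with $a_n\ell_n\to c$ and
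$$
\limsup_{n\to\infty}\Delta(n,\ell_n)/r_n>0.
$$
If $q$ is generic, the sequence can be chosen so that this upper limit is at least $\kappa$, where $\kappa>0$ depends only on $\alpha$, $q$, and $c$.
\item If $\mu$ is the stable distribution with Laplace transform $e^{-z^\alpha}$, then $\Delta(n,\ell_n)=O(r_n)$ for every sequence with $a_n\ell_n\to c$.
\end{enumerate}
\end{thrm}

The generic lower bound survives thinning.

\begin{thrm}\label{thrm: discrete}
Let $q$ be generic, let $c\in(0,\infty)$, and let $\kappa$ be as in Theorem \ref{thrm: main}. For every $\mu$ on $\mathbb Z_+$ satisfying \eqref{eq: mu} there is a sequence with $a_n\ell_n\to c$ and
$$
\limsup_{n\to\infty}n\Delta^\circ(n,\ell_n)\ge\kappa.
$$
\end{thrm}

Both theorems are proved in Section \ref{sec: proofs}.

\begin{remark}
The lower bounds use no second order condition on $\mu$, and they hold a fortiori in total variation. They show that the PTS limit theorem can hold with error $O(n^{-2})$ only under exponential tempering. For $\alpha\le1/2$ the same is already true of error $o(1/n)$, while for $\alpha>1/2$ it is not. For instance, solving \eqref{eq: gamma} numerically at $\alpha=3/4$ gives $\gamma\approx0.215$, so the exceptional rate is about $n^{-1.29}$.
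\end{remark}

\begin{remark}
The two rates have different sources. An error of $o(1/n)$ requires $\mu_\ell$ to agree to second order with an $n$th convolution root of the limit. A single $\mu$ can do this at all levels $\ell$ only if $q$ is a solution. For exceptional $q$ the obstacle that remains is the normalizing constant. It differs from $1$ by a term of order $\ell^{-\gamma}\int x^\gamma\mu(\rd x)$, and this moment cannot be zero.
\end{remark}

\section{Proofs}\label{sec: proofs}

We prove Theorem \ref{thrm: class} first, then the lower bounds, and finally the upper bounds.

The first step is to rewrite \eqref{eq: E} in the variable $t=\log z$. Given a solution, define $u_0,u_1,u_2$ by
$$
\Phi=z^\alpha(1+u_0),\quad \Phi'=\alpha z^{\alpha-1}(1+u_1),\quad \Phi''=\alpha(\alpha-1)z^{\alpha-2}(1+u_2).
$$
If $Z_p$ has a gamma distribution with shape $p$ and scale $1$, then $1+u_j(t)=\rE q(Z_{j-\alpha}e^{-t})$ for $j=1,2$. Thus $u_1$ and $u_2$, and hence also $u_0$, vanish at infinity. Similarly, the right side of the second equation in \eqref{eq: E} is $2\alpha(2\alpha-1)z^{2\alpha-2}\rE q(Z_{2-2\alpha}/z)$. Let $B$ have a beta distribution with parameters $2-2\alpha$ and $\alpha$, and put
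$$
Ku(t)=\rE u(t-\log B).
$$
Since $Z_{2-2\alpha}$ is distributed as the independent product $BZ_{2-\alpha}$, we obtain
\begin{gather}
u_0'=\alpha(u_1-u_0),\qquad u_1'=(1-\alpha)(u_1-u_2),\label{eq: ode}\\
(1-\alpha)(u_0+u_2)-2\alpha u_1+(2\alpha-1)Ku_2=\alpha u_1^2-(1-\alpha)u_0u_2.\label{eq: sys}
\end{gather}
Given the first equation in \eqref{eq: E}, the second is equivalent to \eqref{eq: sys}.

If $u_0=e^{-st}$, then \eqref{eq: ode} gives $u_j=p_j(s)e^{-st}$, where
$$
p_1(s)=\frac{\alpha-s}{\alpha},\qquad p_2(s)=\frac{(\alpha-s)(1-\alpha+s)}{\alpha(1-\alpha)}.
$$
Using $\rE B^s=\frac{\Gamma(2-2\alpha+s)\Gamma(2-\alpha)}{\Gamma(2-2\alpha)\Gamma(2-\alpha+s)}$, the left side of \eqref{eq: sys} becomes $\Xi(s)e^{-st}$, where
\begin{align*}
\Xi(s)&=-\frac{(s-2\alpha)(s-2\alpha+1)}{\alpha}+(2\alpha-1)p_2(s)\rE B^s\\
&=\frac{\Gamma(s+2-2\alpha)}{\alpha\Gamma(s-\alpha)}\left(R(1)-R(s)\right).
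\end{align*}
This function is holomorphic on $\re s\ge0$ and $\Xi(\alpha)=1-\alpha$. For $\alpha\ne1/2$, its zeros there are therefore the roots in Lemma \ref{lemma: roots}, and they are simple.

The proof of the next lemma uses the exponential weight argument of Combes and Thomas \cite{CT}.

\begin{lemma}\label{lemma: decay}
If $\alpha\ne1/2$ and $q$ is a bounded solution, then there is a $\delta>0$ such that $u_j(t)=O(e^{-\delta t})$ as $t\to\infty$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
We have $\Phi=\rho+\psi$ for a constant $\rho$, and this defines the $u_j$ on all of $\mathbb R$. The functions $u_1$ and $u_2$ are bounded, $u_0=\rho e^{-\alpha t}+v$, and
\begin{equation}\label{eq: averages}
\begin{split}
u_1(t)&=(1-\alpha)\int_0^\infty e^{-(1-\alpha)r}u_2(t+r)\rd r,\\
v(t)&=\alpha\int_0^\infty e^{-\alpha r}u_1(t-r)\rd r.
\end{split}
\end{equation}
With $v$ in place of $u_0$, the left side of \eqref{eq: sys} has the form $Lu_2=(1-\alpha)u_2+k*u_2$, where $\int|k(r)|e^{\delta|r|}\rd r<\infty$ for small $\delta>0$. The Fourier multiplier of $L$ is $\Xi/p_2$ on the imaginary axis. It has no zeros and tends to $1-\alpha$ at infinity, so $L$ is invertible on $L^2(\mathbb R)$.

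For $m>0$ let $w(t)=\exp(\delta m-\delta|t-m|)$, and note that $w(t)\le e^{\delta t}$. The norm of $wLw^{-1}-L$ is at most $\int|k(r)|(e^{\delta|r|}-1)\rd r$. Hence, for a small $\delta<\min(\alpha,1-\alpha)$,
$$
\|wu_1\|_2+\|wu_2\|_2\le C\|wLu_2\|_2,
$$
where $C$ does not depend on $m$ and all terms are finite. The function $Lu_2$ is bounded and, by \eqref{eq: sys}, $|Lu_2|\le o(1)(|u_1|+|u_2|)+Ce^{-\alpha t}$ as $t\to\infty$. Absorbing the first term into the left side shows that $\|wu_2\|_2$ is bounded in $m$. Thus $e^{\delta t}u_2\in L^2(\mathbb R)$.

Finally, $u_2$ is Lipschitz, being the convolution of a bounded function with a density whose derivative is integrable. So $|u_2(t)|^3\le C\int_t^{t+1}u_2^2\le Ce^{-2\delta t}$, and \eqref{eq: averages} completes the proof.
\end{proof}

We say that $y$ has leading term $Ae^{-st}$ if $A\ne0$ and $e^{\sigma t}(y(t)-Ae^{-st})$ is square integrable near infinity for some $\sigma>s$. For rapidly decaying functions $y_0,y_1,y_2$, the relations \eqref{eq: ode} are equivalent to
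\begin{equation}\label{eq: volterra}
\begin{split}
y_1(t)&=(1-\alpha)\int_0^\infty e^{-(1-\alpha)r}y_2(t+r)\rd r,\\
y_0(t)&=-\alpha\int_0^\infty e^{\alpha r}y_1(t+r)\rd r.
\end{split}
\end{equation}
If $\sigma>\alpha$ and $\|y\|$ is the $L^2$ norm or the supremum norm of $e^{\sigma t}y$ on a half-line $(t_0,\infty)$, then
\begin{equation}\label{eq: small}
\|y_1\|\le\frac{\|y_2\|}{\sigma},\qquad \|y_0\|\le\frac{\|y_1\|}{\sigma-\alpha},\qquad \|Ky_2\|\le\rE B^\sigma\|y_2\|.
\end{equation}
All three factors tend to zero as $\sigma\to\infty$.

\begin{lemma}\label{lemma: leading}
Let $\alpha\neq1/2$, and let $(u_j)$ and $(\tilde u_j)$ come from two solutions and be $O(e^{-\delta t})$ for some $\delta>0$. Then either $u_0-\tilde u_0$ vanishes for large $t$, or it has a leading term $Ae^{-st}$, where $s$ is a positive zero of $\Xi$.
\end{lemma}

\begin{proof}
After a translation, we may assume that the equations hold and that $|u_0|\le1/2$ for $t\ge0$. The differences $y_j=u_j-\tilde u_j$ satisfy \eqref{eq: ode}, and they satisfy \eqref{eq: sys} with its right side replaced by
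$$
g=\alpha(u_1+\tilde u_1)y_1-(1-\alpha)(u_0y_2+\tilde u_2y_0).
$$
Call $\sigma>0$ admissible if $e^{\sigma t}y_j\in L^2(0,\infty)$ for $j=0,1,2$. All small $\sigma$ are admissible. Fix an admissible $\sigma$ and let
\begin{gather*}
Y_j(s)=\int_0^\infty e^{st}y_j(t)\rd t,\\
G(s)=\int_0^\infty e^{st}g(t)\rd t+(2\alpha-1)\int_{-\infty}^0e^{st}K(y_21_{(0,\infty)})(t)\rd t.
\end{gather*}
Since $e^{(\sigma+\delta)t}g\in L^2(0,\infty)$, the function $G$ is holomorphic in the strip $\sigma/2<\re s<\sigma+\delta$, with uniformly bounded $L^2$ norms on vertical lines. For $\sigma/2<\re s<\sigma$ we have
\begin{gather*}
\alpha Y_1=(\alpha-s)Y_0-y_0(0),\qquad(1-\alpha)Y_2=(1-\alpha+s)Y_1+y_1(0),\\
(1-\alpha)(Y_0+Y_2)-2\alpha Y_1+(2\alpha-1)\rE B^s\,Y_2=G.
\end{gather*}
Eliminating $Y_1$ and $Y_2$ shows that $\Xi Y_0$ extends holomorphically to the whole strip. So the $Y_j$ extend meromorphically, their poles are simple and lie at zeros of $\Xi$, and $Y_1,Y_2$ are regular wherever $Y_0$ is. Eliminating $Y_0$ and $Y_1$ instead, and using $\rE B^s\to0$, gives $|Y_j|\le C(|G|+1/|s|)$ for large $|\im s|$.

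Now apply the Paley--Wiener theorem (Theorem 19.2 in \cite{Rudin}). If $Y_0$ has a pole in the strip, subtracting the polar part at the smallest one shows that $y_0$ has a leading term of the required form. If it has none, then $\sigma+\delta/2$ is admissible and we repeat the argument.

There remains the case where every $\sigma$ is admissible. Then \eqref{eq: volterra} holds. Since $|u_0|\le1/2$, the equation for the $y_j$ gives $\|y_2\|\le C(\|y_0\|+\|y_1\|+\|Ky_2\|)$ in the weighted $L^2$ norm, with $C$ independent of $\sigma$. Taking $\sigma$ large in \eqref{eq: small} gives $y_2=0$, and hence $y_0=0$.
\end{proof}

The functions $Q_\pm$ are constructed as solutions that branch off a power law. For a construction of this kind for a coagulation equation see \cite{NV}.

\begin{proof}[Proof of Theorem \ref{thrm: class}]
If $\alpha=1/2$, then $(\Phi^2)''=0$ and $\Phi(z)\sim\sqrt z$. Thus $\Phi(z)=\sqrt{z+a}$ and $q(x)=e^{-ax}$ a.e. Henceforth $\alpha\ne1/2$.

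\emph{Existence.} Let $\alpha>1/2$ and $A\ne0$. We first look for an approximate solution
$$
u_0(t)=\sum_{j=1}^Je^{-j\gamma t}P_j(t),\qquad P_1=A,
$$
where the $P_j$ are real polynomials and $u_1,u_2$ are defined by \eqref{eq: ode}. The left side of \eqref{eq: sys} sends $e^{-st}P(t)$ to $e^{-st}\sum_i(-1)^i\Xi^{(i)}(s)P^{(i)}(t)/i!$. As $\Xi$ is not identically zero, this map is onto the space of functions of the same form. On the right side of \eqref{eq: sys}, the coefficient of $e^{-j\gamma t}$ involves only $P_1,\dots,P_{j-1}$. Since $\Xi(\gamma)=0$, we can choose $P_2,\dots,P_J$ in turn so that \eqref{eq: sys} holds up to a residual, which is a finite sum of terms $e^{-j\gamma t}P(t)$ with $j>J$.

Let $\sigma=J\gamma$ and $\Omega=\{\re t>t_0,\ |\im t|<3\pi/4\}$. Consider the Banach space of holomorphic functions on $\Omega$ that are real on the real axis, with norm $\sup_\Omega|e^{\sigma t}y(t)|$. We correct each $u_j$ by adding $y_j$, where $y_2$ lies in this space and $y_0,y_1$ are given by \eqref{eq: volterra}. Isolating the term $(1-\alpha)y_2$ turns \eqref{eq: sys} into a fixed point equation for $y_2$. The bounds \eqref{eq: small} hold in this norm, so for large $J$ the other terms from the left side contribute a linear map of norm at most $1/4$. For this $J$, as $t_0\to\infty$, both the norm of the residual and the Lipschitz constant of the quadratic terms on the unit ball tend to zero. The contraction principle now gives an exact solution of \eqref{eq: ode} and \eqref{eq: sys} on $\Omega$, with
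$$
u_0=Ae^{-\gamma t}+O(|e^{-3\gamma t/2}|),\qquad u_2=Ap_2(\gamma)e^{-\gamma t}+O(|e^{-3\gamma t/2}|).
$$

The function $\Phi(z)=z^\alpha(1+u_0(\log z))$ is holomorphic for $|z|>e^{t_0}$ and $|\arg z|<3\pi/4$. Define $Q$ by the Laplace inversion formula
$$
x^2m_1(x)Q(x)=-\frac1{2\pi i}\int e^{zx}\Phi''(z)\rd z,
$$
where the contour consists of the rays $\arg z=\pm2\pi/3$, joined by an arc of radius $\max(2e^{t_0},1/|x|)$ that crosses the positive axis. For $|\arg x|<\pi/12$, a term of order $|z|^{-p}$ in the integrand contributes $O(|x|^{p-1}e^{C|x|})$. Hence $Q$ is holomorphic and of at most exponential growth in this sector, it is real on $(0,\infty)$, and
$$
Q(x)=1+Ap_2(\gamma)\frac{\Gamma(2-\alpha)}{\Gamma(2-\alpha+\gamma)}x^\gamma+O(|x|^{3\gamma/2})\quad\mbox{as }x\to0.
$$
By Cauchy's estimates, $xQ'(x)\to0$ as $x\downarrow0$ and $Q'$ grows at most exponentially. The Laplace transform of $x^2m_1Q$ is $-\Phi''$, and $\Phi'(\infty)=0$. This gives the first equation in \eqref{eq: E}, and \eqref{eq: sys} gives the second. Since $p_2(\gamma)>0$, two values of $A$, of opposite signs, give $Q_+$ and $Q_-$.

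\emph{Positivity.} Let $q(x)=e^{-ax}Q_\pm(x)$, with $a$ so large that $q$ and $q'$ decay exponentially. Put $f_k(x)=x^kq(x)m_1(x)$ for $x>0$ and $f_k(x)=0$ for $x\le0$. The function $\Phi$ that corresponds to $q$ is $\rho+\int_0^\infty(1-e^{-zy})f_0(y)\rd y$ for some constant $\rho$. Inverting the Laplace transforms in $(\Phi')^2+\Phi\Phi''=\int_0^\infty x^2e^{-zx}qm_2\rd x$ gives
$$
f_1*f_1(x)-\rho f_2(x)+\int_0^\infty\left(f_2(x-y)-f_2(x)\right)f_0(y)\rd y=x^2q(x)m_2(x).
$$
Here Fubini's theorem applies because $f_2$ and $f_2'$ are integrable. Both sides are continuous, so the identity holds for every $x>0$. At a first zero of $q$ the left side would be strictly positive and the right side would be zero. Thus $Q_\pm>0$.

\emph{Uniqueness.} Let the tempering function $q$ be a solution. By Lemma \ref{lemma: decay}, its functions $u_j$ decay exponentially. If $\alpha>1/2$ and $u_0$ has a leading term $Ae^{-\gamma t}$, let $\tilde q(x)=Q_\pm(\lambda x)$, with the sign and $\lambda$ chosen so that $\tilde u_0$ has the same leading term. Otherwise let $\tilde q\equiv1$. By Lemmas \ref{lemma: roots} and \ref{lemma: leading}, the difference $u_0-\tilde u_0$ either vanishes for large $t$ or has a leading term $A'e^{-t}$.

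In the second case, replace $\tilde q(x)$ by $e^{-ax}\tilde q(x)$ with $a=A'/\alpha$. The new $\tilde u_j$ still decay exponentially. Since
$$
\tilde\Phi(z+a)=\tilde\Phi(z)+a\alpha z^{\alpha-1}(1+O(z^{-\delta}))
$$
for some $\delta>0$, the replacement adds $A'e^{-t}+O(e^{-(1+\delta)t})$ to $\tilde u_0$. The new difference has no leading term with exponent at most $1$, so it vanishes for large $t$ by Lemma \ref{lemma: leading}. In both cases $q=\tilde q$ a.e., by the uniqueness of Laplace transforms.

Conversely, $e^{-ax}Q_\pm(\lambda x)$ is a solution, and its expansion at zero shows that it is not exponential.
\end{proof}

If $q$ is exceptional, then $\Phi=\rho+\psi$ for a real constant $\rho$. Integrating \eqref{eq: E} twice and continuing analytically shows that, for a real constant $\zeta$ and all $z$ with $\re z\ge0$,
\begin{equation}\label{eq: integrated}
\tfrac12\psi(z)^2+\rho\psi(z)=\int_0^\infty\left(e^{-zx}-1+zx1_{[x\le1]}\right)q(x)m_2(x)\rd x+\zeta z.
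\end{equation}
For $\alpha>1/2$ the same holds for $q\equiv1$, with $\psi(z)=z^\alpha$ and $\rho=0$.

We now turn to the lower bounds, where it is convenient to index by $\ell$. Let $n=n(\ell)$ be the largest integer with $a_n\ell\ge c$. As $\ell\to\infty$ we have $a_n\ell\to c$ and $n(\ell)\sim V(\ell/c)$, so that $n(\cdot)\in RV_\alpha$. Any sequence of levels tending to infinity has a subsequence along which $n(\ell)$ is strictly increasing. Setting $\ell_n=c/a_n$ for all other $n$ extends this subsequence to a sequence with $a_n\ell_n\to c$. It therefore suffices to bound the upper limits as $\ell\to\infty$ with $n=n(\ell)$. For the same reason, Theorem \ref{thrm: G} holds in this limit. We write
$$
\phi_\ell(z)=\int_{[0,\infty)} e^{-zx/\ell}\mu_\ell(\rd x).
$$
The next proof eliminates $\mu$ by commuting two convolutions, a device familiar from saturation theorems in approximation theory, see \cite{BN}.

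\begin{prop}\label{prop: generic}
Let $q$ be generic. There is a $\kappa>0$, depending only on $\alpha$, $q$, and $c$, such that, whenever $\eta=\eta(\ell)\to\eta_c$ and $b=b(\ell)\to0$,
$$
\epsilon:=\sup_{0<z<c}\ \limsup_{\ell\to\infty}\ n\left|\phi_\ell(z)^n-e^{-\eta\psi(z)-bz}\right|\ge\kappa.
$$
\end{prop}

\begin{proof}
Let $\mathcal H$ be the space of finite real sums $h(x)=\sum_j\theta_je^{-z_jx}$ with $z_j\in(0,c)$ and $\sum_j\theta_j=\sum_j\theta_jz_j=0$. Each of these satisfies $|h(x)|\le C\min(x^2,1)$. Define linear functionals on $\mathcal H$ by
\begin{gather*}
A_1(h)=\int h\,\rd\nu=-\sum_j\theta_j\psi(z_j),\\
A_2(h)=\int_0^\infty h(x)q(x)x^{-1-2\alpha}\rd x,\qquad A_3(h)=\sum_j\theta_j\psi(z_j)^2.
\end{gather*}
We claim that they are linearly independent. Suppose that $\sum_i\lambda_iA_i=0$. Applying this to second differences in $z$ of $e^{-zx}$ gives
$$
\lambda_3(\psi^2)''(z)-\lambda_1\psi''(z)+\lambda_2\int_0^\infty e^{-zx}q(x)x^{1-2\alpha}\rd x=0
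$$
for $z\in(0,c)$, and thus for all $z>0$. If $\lambda_3=0$, then $\lambda_1=\lambda_2=0$ by the uniqueness of Laplace transforms. If $\lambda_3=1$, then $\Phi=\psi-\lambda_1/2$ satisfies \eqref{eq: E}, the value of $\lambda_2$ being identified by letting $z\to\infty$. As $q$ is generic, this is impossible, and the claim follows. We can therefore fix $g,h\in\mathcal H$ on which $(A_1,A_2,A_3)$ takes the values $(0,1,0)$ and $(0,0,1)$, respectively.

Assume that $\epsilon<\infty$. Below, $O(\epsilon)$ denotes a quantity bounded by $\epsilon$ times a constant that depends only on $\alpha$, $q$, and $c$. Let $\Lambda(z)=\eta\psi(z)+bz$. At each of the finitely many exponents $z$ occurring in $g$ and $h$, taking $n$th roots gives
$$
\phi_\ell(z)=1-\frac{\Lambda(z)}n+\frac{\Lambda(z)^2}{2n^2}+\frac{O(\epsilon)+o(1)}{n^2}.
$$
Put $F_h(\ell)=\int h(x/\ell)q(x/\ell)\mu(\rd x)$ for $\ell>0$, and define $F_g$ likewise. For large $\ell$ we have $c_\ell F_h(\ell)=\sum_j\theta_j\phi_\ell(z_j)$, and so
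\begin{equation}\label{eq: F}
n^2F_h(\ell)=\eta_c^2/2+O(\epsilon)+o(1),\qquad n^2F_g(\ell)=O(\epsilon)+o(1).
\end{equation}
Next, Fubini's theorem and the substitution $y\mapsto x/(\ell y)$ give
\begin{equation}\label{eq: commute}
\int_0^\infty g(y)q(y)F_h(\ell y)\frac{\rd y}y=\int_0^\infty h(y)q(y)F_g(\ell y)\frac{\rd y}y.
\end{equation}
The double integrals converge absolutely because $\int\log(2+x)\mu(\rd x)<\infty$.

Multiply \eqref{eq: commute} by $n(\ell)^2$ and let $\ell\to\infty$. For a fixed $\ell_0$, the range $\ell y<\ell_0$ contributes at most $Cn(\ell)^2\ell^{-2}$, which tends to zero. For $\ell y\ge\ell_0$, with $\ell_0$ large, Potter's bounds (Theorem 1.5.6 in \cite{BGT}) give
$$
n(\ell)^2/n(\ell y)^2\le 2y^{-2\alpha}\max(y^\delta,y^{-\delta}),
$$
where we take $0<\delta<\min(2\alpha,2-2\alpha)$. The ratio converges to $y^{-2\alpha}$. Dominated convergence and \eqref{eq: F} now yield $A_2(g)\eta_c^2/2=O(\epsilon)$. Since $A_2(g)=1$, the result follows.
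\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: main}, Part 1]
Choose $\eta=\eta(\ell)$ and $b=b(\ell)$ so that
$$
d_\ell:=d(S_{n,\ell}/\ell,\ b+T_\eta)\le\Delta(n,\ell)+n^{-3}.
$$
We may assume that $d_\ell=O(1/n)$, as otherwise there is nothing to prove. By Theorem \ref{thrm: G}, $b+T_\eta$ converges in distribution to $T_{\eta_c}$. The moduli of the characteristic functions show that $\eta\to\eta_c$, and it follows that $b\to0$. With $\Lambda(z)=\eta\psi(z)+bz$, integration by parts gives
\begin{equation}\label{eq: parts}
\left|\phi_\ell(z)^n-e^{-\Lambda(z)}\right|\le\frac{|z|}{\re z}\,e^{|b|\re z}d_\ell,\qquad\re z>0.
\end{equation}
For generic $q$, the result now follows from Proposition \ref{prop: generic}.

Let $q$ be exceptional, put $\omega=\gamma/\alpha\in(0,1)$, and assume, for a contradiction, that $d_\ell=o(n^{-1-\omega})$. By Fubini's theorem, changing $q$ on a null subset of $(0,\infty)$ changes $q(x/\ell)\mu(\rd x)$ only for a null set of $\ell$. We may therefore restrict $\ell$ to a suitable sequence $2^k\ell_0$ and assume that $q(x)=e^{-ax}Q_\pm(\lambda x)$ for all $x>0$.

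\emph{Step 1.} We show that, uniformly on the line $\re z=1$,
\begin{equation}\label{eq: line}
\left|\phi_\ell(z)-1+\frac{\Lambda(z)}n-\frac{\Lambda(z)^2}{2n^2}\right|\le o(n^{-2-\omega})e^{C|z|^\alpha}.
\end{equation}
On this line, \eqref{eq: parts} gives $|\phi_\ell^ne^{\Lambda}-1|\le d_\ell e^{C|z|^\alpha}$. For a small fixed $\delta>0$ and large $\ell$, this is at most $1/2$ on the segment where $|z|^\alpha\le\delta\log n$. There, $\phi_\ell e^{\Lambda/n}$ is the principal $n$th root of $\phi_\ell^ne^\Lambda$, since it is continuous and is positive at $z=1$. Taylor expansion then bounds the left side of \eqref{eq: line} by $(d_\ell/n+n^{-3})e^{C|z|^\alpha}$. Off the segment, the left side is $O(|z|^2)$, which is at most $n^{-3}e^{C|z|^\alpha}$ for a large enough $C$.

\emph{Step 2.} Fix $\sigma\in(\alpha,1)$, and let $\mathcal G$ be the class of Gevrey functions of order $1/\sigma$ with compact support in $(0,\infty)$. We use the following standard facts, see Chapter 1 of \cite{Rodino}. The class contains nonnegative bump functions in every interval, it is preserved by dilations and by multiplication by real analytic functions, and each member has a Fourier transform that is $O(e^{-\delta|\xi|^\sigma})$ for some $\delta>0$.

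Let $\chi\in\mathcal G$ and $h=\chi/q$. By Theorem \ref{thrm: class}, $e^xh(x)\in\mathcal G$. Hence $h(x)=\int_{\mathbb R}e^{-(1+i\xi)x}\check h(\xi)\rd\xi$ with $\check h(\xi)=O(e^{-\delta|\xi|^\sigma})$, and we can integrate \eqref{eq: line} against $\check h$, taking $z=1+i\xi$. Polynomials in $z$ integrate to zero because $h$ vanishes near the origin. Further, $-\psi(z)$ integrates to $\int\chi m_1$ and, by \eqref{eq: integrated}, $\psi(z)^2/2$ integrates to $\int\chi m_2+\rho\int\chi m_1$. Finally, $z\psi(z)$ integrates to $\int h'\rd\nu=-\int\chi Dm_1$, where
$$
D(x)=\frac{q'(x)}{q(x)}-\frac{1+\alpha}x.
$$
With $\tau=\eta/n$, we obtain
\begin{equation}\label{eq: test}
\int\chi(x/\ell)\mu(\rd x)=\int_0^\infty\chi\,(w_1m_1+w_2m_2+w_3Dm_1)\,\rd x+o(n^{-2-\omega}),
\end{equation}
where
$$
w_1(\ell)=\frac{\tau+\rho\tau^2}{c_\ell},\qquad w_2(\ell)=\frac{\tau^2}{c_\ell},\qquad w_3(\ell)=-\frac{\tau b}{nc_\ell}.
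$$

\emph{Step 3.} The functions $1$, $x^{-\alpha}$, $D(x)$, and $D(x/2)$ are linearly independent. Indeed, since $xD(x)\to-(1+\alpha)$ as $x\downarrow0$, a nontrivial relation must have the form
$$
\frac{\rd}{\rd x}\log\frac{q(x)}{q(x/2)}=D(x)-\tfrac12D(x/2)=\lambda_0+\lambda_1x^{-\alpha}.
$$
Integrating, and then summing over $x,x/2,x/4,\dots$, gives $q(x)=\exp(\theta_0x+\theta_1x^{1-\alpha})$ for some constants $\theta_0,\theta_1$. Here $\theta_1\ne0$ because $q$ is not exponential. Then $\exp(\theta_1x^{1-\alpha})$ is a solution, contrary to Lemma \ref{lemma: stretched}.

\emph{Step 4.} We compare the levels $\ell$ and $2\ell$, much as \cite{BG} compares sums of $n$ and $2n$ terms. The left side of \eqref{eq: test} is unchanged when $\ell$ and $\chi(x)$ are replaced by $2\ell$ and $\chi(2x)$. By Step 3, we can choose $\chi\in\mathcal G$ with arbitrarily prescribed integrals against $m_1$, $m_2$, $Dm_1$, and $D(\cdot/2)m_1$. Two such choices give
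\begin{align*}
w_1(\ell)&=2^\alpha w_1(2\ell)+o(n^{-2-\omega}),\\
w_2(\ell)&=4^\alpha w_2(2\ell)+o(n^{-2-\omega}).
\end{align*}
Note that $w_1\sim\eta_c/n$ and $w_2\sim\eta_c^2/n^2$. Since $1/n(\ell)$ is summable along $\ell=2^k\ell_0$, the first relation shows that $\ell^\alpha w_1(\ell)$ has a positive and finite limit. So $n$ is of exact order $\ell^\alpha$. As $w_2/w_1^2=c_\ell(1+O(1/n))$, the two relations together give
$$
c_{2\ell}-c_\ell=o(\ell^{-\gamma}).
$$
However, $|q(x)-1|\le Cx^\gamma$ for all $x$, and $0<\int x^\gamma\mu(\rd x)<\infty$ because $\gamma<\alpha$. By dominated convergence,
\begin{equation}\label{eq: c}
\ell^\gamma\left(1/c_\ell-1\right)\to\pm\lambda^\gamma\int x^\gamma\mu(\rd x)\ne0.
\end{equation}
Thus $c_{2\ell}-c_\ell$ is of exact order $\ell^{-\gamma}$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: discrete}]
Assume that $\limsup_{\ell\to\infty}n\Delta^\circ(n,\ell)<\kappa$, and choose $\eta=\eta(\ell)$ to attain the infimum in $\Delta^\circ(n,\ell)$ to within $n^{-3}$. Fix $z\in(0,c)$ and let $s=1-z/(a_n\ell)\in(0,1)$. At $s$, the probability generating function of $N_{a_n\ell T_\eta}$ equals $e^{-\eta\psi(z)}$. That of $a_n\circ S_{n,\ell}$ equals $\phi_\ell(z')^n$, where $z'=-\ell\log(1-z/\ell)$. By summation by parts, these differ by at most the Kolmogorov distance. Moreover,
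$$
|\phi_\ell(z')^n-\phi_\ell(z)^n|\le(z'-z)/z=O(1/\ell)=o(1/n).
$$
Hence $|\phi_\ell(z)^n-e^{-\eta\psi(z)}|\le\Delta^\circ(n,\ell)+o(1/n)$. Theorem \ref{thrm: G} now gives $\eta\to\eta_c$, and we have contradicted Proposition \ref{prop: generic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: main}, Part 2]
Write $\ell=\ell_n$ and $t=\ell^{-\alpha}$, so that $nt$ has a positive and finite limit. If $X$ has distribution $\mu$, then $X/\ell$ has Laplace transform $e^{-tz^\alpha}$. Let $\pi_t$ be its density. For exponential $q$ we get $\phi_\ell=e^{-t\psi}$, and thus $\Delta(n,\ell)=0$.

For the other cases, recall that $\pi_1$ is bounded, continuous, and positive on $(0,\infty)$, and that $\pi_1(x)=m_1(x)+m_2(x)+O(x^{-1-3\alpha})$ as $x\to\infty$; for the expansion see Section XVII.6 of \cite{Feller}. By scaling, for all $x>0$,
\begin{align}
|\pi_t(x)-tm_1(x)|&\le Ct^px^{-1-p\alpha},\qquad p\in[1,2],\label{eq: p1}\\
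|\pi_t(x)-tm_1(x)-t^2m_2(x)|&\le Ct^px^{-1-p\alpha},\qquad p\in[2,3].\label{eq: p2}
\end{align}
Let $z=i\xi$ with $\xi$ real, and put
$$
e_z(x)=e^{-zx}-1,\qquad\tilde e_z(x)=e_z(x)+zx1_{[x\le1]},\qquad W=|\xi|^\alpha+|\xi|^3.
$$
Let $\omega=0$ if $q$ is generic and $\omega=\gamma/\alpha$ if it is exceptional. We claim that there are real numbers $\tau\sim t$ and $\beta$ such that, uniformly in $\xi$,
\begin{equation}\label{eq: one step}
\phi_\ell(z)=e^{-v}+O(t^{2+\omega}W),\qquad\mbox{where }v=\tau\psi(z)+\beta z.
\end{equation}
Note that $\re v\ge0$ and that $\phi_\ell(z)=1+c_\ell\int e_zq\pi_t$.

In the generic case, write
$$
\int e_zq\pi_t=-t\psi(z)+\int\tilde e_zq(\pi_t-tm_1)-z\int_0^1xq(\pi_t-tm_1).
$$
By \eqref{eq: p1} with $p=2$ and $p=1$, the two integrals on the right are $O(t^2W)$ and $O(t)$, respectively. So $\phi_\ell(z)=1-v+O(t^2W)$ with $\tau=c_\ell t$ and $\beta=O(t)$. Since $|v|^2\le Ct^2W$, this gives \eqref{eq: one step}.

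In the exceptional case, write
\begin{align*}
\int e_zq\pi_t={}&e^{-tz^\alpha}-1+t\int e_z(q-1)m_1+t^2\int\tilde e_z(q-1)m_2\\
&+\int\tilde e_z(q-1)(\pi_t-tm_1-t^2m_2)-z\int_0^1x(q-1)(\pi_t-tm_1).
\end{align*}
We have $|q(x)-1|\le C\min(x^\gamma,1)$. By \eqref{eq: p2} with $p=2+\omega$ and \eqref{eq: p1} with $p=1+\omega$, the last two integrals are $O(t^{2+\omega}W)$ and $O(t^{1+\omega})$, respectively. Expand $e^{-tz^\alpha}$ to second order, and apply \eqref{eq: integrated} both to $q$ and to the constant function $1$. This gives
$$
\phi_\ell(z)=1-v+\tfrac12c_\ell t^2\psi(z)^2+O(t^{2+\omega}W)
$$
with $\tau=c_\ell(t-\rho t^2)$ and $\beta=O(t^{1+\omega})$. As in \eqref{eq: c}, $c_\ell=1+O(t^\omega)$. Hence $v^2=c_\ell t^2\psi(z)^2+O(t^{2+\omega}W)$. Since $|v|^3\le Ct^3W$, we again obtain \eqref{eq: one step}.

Next we bound $|\phi_\ell(i\xi)|$. Choose $x_0\in(0,1)$ so that $c_\ell q\ge1/2$ on $(0,2x_0]$ for large $\ell$. In
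$$
1-|\phi_\ell(i\xi)|^2=c_\ell^2\iint\left(1-\cos\xi(x-y)\right)q(x)q(y)\pi_t(x)\pi_t(y)\rd x\rd y
$$
keep only the region where $y\le1/\ell$ and $r=x-y\in[1/\ell,x_0]$. There, $\pi_t(x)\ge tr^{-1-\alpha}/C$, while $\int_0^{1/\ell}\pi_t=\mu((0,1])>0$. For $|\xi|\ge1$ and large $\ell$, it follows that
$$
1-|\phi_\ell(i\xi)|^2\ge\frac tC\int_{1/\ell}^{x_0}(1-\cos\xi r)r^{-1-\alpha}\rd r\ge\frac tC\min(|\xi|,\ell)^\alpha.
$$
Similarly, $\re\psi(i\xi)\ge|\xi|^\alpha/C$ for $|\xi|\ge1$. In particular, the random variables $n\beta+T_{n\tau}$ have uniformly bounded densities. Combining these bounds with \eqref{eq: one step} gives
$$
\left|\phi_\ell(i\xi)^n-e^{-nv}\right|\le
\begin{cases}
Cnt^{2+\omega}We^{-|\xi|^\alpha/C},&|\xi|\le\ell,\\
2e^{-n/C},&|\xi|>\ell.
\end{cases}
$$
By Esseen's smoothing inequality (Section XVI.3 of \cite{Feller}),
$$
\Delta(n,\ell)\le\frac1\pi\int_{-n^2}^{n^2}\frac{|\phi_\ell(i\xi)^n-e^{-nv}|}{|\xi|}\rd\xi+\frac C{n^2}=O(n^{-1-\omega}),
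$$
which is $O(r_n)$.
\end{proof}

\end{document}
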